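# Dominance analysis with state-dependent storages: limit cycles, knots and chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-dominant system with a constant differential storage has the limit sets of a planar system. We study strict 2-dominance on a compact trapping region when the storage and the rate depend on the state in an arbitrary way. On a solid torus without fixed points, every solution still converges to a closed orbit. On a ball whose only fixed point is hyperbolic, every solution converges to that point or to a closed orbit, provided that the complement of the fast manifold of the point has cyclic fundamental group. This group is constant along continuous families of 2-dominant systems with one fixed point. In dimension three the criterion is exact: if the fast manifold is knotted, the system has positive topological entropy. The knotted case occurs, with a hyperbolic strange attractor, even for a vector field on $\mathbb R^3$ that is linear, and a storage that is constant, outside a compact set.

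## I. Introduction

Dominance theory certifies oscillations by matrix inequalities. Forni and Sepulchre [1] showed that a differential storage with two negative eigenvalues forces the compact limit sets of a system on $\mathbb R^n$ to be planar. They combine this with a unique unstable fixed point to obtain convergence to periodic orbits. Their storage is constant, because their proof integrates the dissipation inequality along segments and projects onto a fixed plane. They list state-dependent storages $P(x)$ and rates $\lambda(x)$ among the generalizations left open.

This generalization is needed for a theory that does not depend on coordinates. For contraction it changes nothing: a contracting system on a compact connected trapping region converges to a fixed point, whatever the metric. We show that for 2-dominance the answer is decided by topology. Apart from regularity and inertia, no restriction is placed on $P(x)$.

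The central object is the *fast manifold* of a fixed point, its strong stable manifold of codimension two. We prove that a limit set without fixed points is a closed orbit exactly when the loops near it generate a cyclic group in the complement of the fast manifolds. In every dimension $n\ge3$, this gives a Poincaré–Bendixson theorem on solid tori. It also shows that a family of 2-dominant systems on a ball, each with one fixed point, cannot pass from global stability to chaos.

Our main result concerns a three-dimensional ball whose only fixed point is hyperbolic. There, *a 2-dominant system has positive entropy if and only if its fast manifold is knotted*. No genericity, and no hyperbolicity of closed orbits, is assumed. An example shows that the knotted case is not empty.

Section II defines state-dependent dominance. Section III states the main theorems and Section IV proves them. Earlier work is discussed in Section V. Section VI constructs the chaotic example, and Section VII treats interconnections.

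## II. State-dependent dominance

Let $\mathcal U$ be a compact connected manifold with boundary, of dimension $n\ge3$. Consider a smooth system $\dot x=f(x)$ with $f$ pointing strictly inward on $\partial\mathcal U$. Its flow is $\psi^t$, and its attractor is $\mathcal A=\bigcap_{t\ge0}\psi^t(\mathcal U)$.

**Definition 1.** The system is *2-dominant on $\mathcal U$* if there are a $C^1$ field $P(x)$ of symmetric forms with $2$ negative and $n-2$ positive eigenvalues, a continuous rate $\lambda(x)\ge0$, and $\varepsilon>0$ such that
$$
\dot P+\partial f^TP+P\,\partial f+2\lambda P\le-\varepsilon I\quad\text{on }\mathcal U. \tag{1}
$$
Here $\dot P$ is the derivative of $P$ along $f$.

For constant $P$ and $\lambda$, this is the strict 2-dominance of [1]. To make the flow complete, attach a collar $\partial\mathcal U\times(-\infty,0]$ on which it acts by translation, and call the result $\mathcal X$. Each orbit outside $\mathcal A$ crosses $\partial\mathcal U$ exactly once.

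Put $V(x,v)=v^TP(x)v$ and $\Phi^t=\exp\big(\int_0^t\lambda(\psi^sx)\,ds\big)\,\partial\psi^t(x)$. Inequality (1) reads
$$
\tfrac{d}{dt}V(\psi^tx,\Phi^tv)\le-\varepsilon|\Phi^tv|^2 .
$$
This is the classical Lyapunov criterion for an exponential dichotomy of $\Phi^t$ [2, Lecture 7]. It gives a continuous invariant splitting $T_{\mathcal A}\mathcal X=\mathcal H\oplus\mathcal V$, with $\dim\mathcal H=2$, such that $\Phi^t$ contracts $\mathcal V$ and $\Phi^{-t}$ contracts $\mathcal H$. Since $\lambda\ge0$, the bundle $\mathcal V$ is uniformly contracted by $\partial\psi^t$. Also $f\in\mathcal H$ on $\mathcal A$, because $\Phi^{-t}f$ is bounded there for $t\ge0$.

A contracted, dominated bundle over an attracting set extends to a neighborhood, where it is tangent to an invariant topological foliation with smooth leaves [3, Proposition 3.2 and Theorem 4.2], [4]. (The transitivity included in the definition of an attractor in [3] is not used in these results.) Pulling back by the flow, we obtain a continuous bundle $\mathcal V$ on $\mathcal X$ and a foliation by *fibers* $W(x)$ tangent to it, with $\psi^tW(x)=W(\psi^tx)$. For small $\kappa>0$, the norm $\|v\|^2=\int_0^\infty e^{2\kappa t}|\partial\psi^tv|^2dt$ satisfies
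$$
\|\partial\psi^tv\|\le e^{-\kappa t}\|v\|,\qquad v\in\mathcal V,\ t\ge0. \tag{2}
$$
Every loop in a fiber therefore flows into a small disc of a fiber. Hence fibers are simply connected.

The *fast manifold* of a fixed point $e$ is $W(e)$. Let $\mathcal K$ be the union of the fast manifolds, and let $\mathcal Y=\mathcal X\setminus\mathcal K$. Then
$$
\mathcal K=\{x: f(x)\in\mathcal V_x\},\qquad \mathcal K\cap\mathcal A=\{x:f(x)=0\}. \tag{3}
$$
Indeed, $W(e)$ is invariant, so $f$ is tangent to it. Conversely, if $f(x)\in\mathcal V_x$, the orbit converges to a fixed point $e$ by (2). By continuity of $\mathcal V$ it does so at the fast rate of $e$, so $x\in W(e)$. The second identity follows from $f\in\mathcal H$ on $\mathcal A$.

Thus $\mathcal Y$ is open and invariant. It deformation retracts onto $\mathcal U\setminus\mathcal K$.

## III. Asymptotic behavior of 2-dominant systems

Throughout this section the system is 2-dominant on $\mathcal U$. A solution *converges* to a closed orbit if that orbit is its $\omega$-limit set.

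**Theorem 1.** An $\omega$-limit set without fixed points is a closed orbit if and only if it has a connected open neighborhood $O\subset\mathcal Y$ such that the image of $\pi_1(O)\to\pi_1(\mathcal Y)$ is cyclic.

Taking $O=\mathcal X$ gives a test that involves only (1) and the shape of the region.

**Corollary 1.** Suppose that $\mathcal U$ has no fixed point and $\pi_1(\mathcal U)$ is cyclic, as for a solid torus. Then every solution converges to a closed orbit.

Now let $\mathcal U$ be diffeomorphic to a closed ball and contain exactly one fixed point $e$. We will see that $\mathcal K\cap\mathcal U$ is a properly embedded disc of codimension two. Define the *knot group* of the system by
$$
G=\pi_1(\mathcal U\setminus\mathcal K).
$$

**Theorem 2.** Let $\mathcal U$ be a ball with exactly one fixed point $e$.

1. If $G$ is cyclic, every $\omega$-limit set that does not contain $e$ is a closed orbit. If $e$ is also hyperbolic, every solution converges to $e$ or to a closed orbit. If $e$ is moreover unstable, only the solutions in $\mathcal K$ converge to $e$.
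2. $G$ is cyclic if $e$ is globally asymptotically stable in $\mathcal U$. It is also cyclic if $\mathcal U\subset\mathbb R^n$ is convex and $P,\lambda$ are constant.
3. Let $f_k$, $k\in[0,1]$, be a $C^1$-continuous family of inward-pointing systems on $\mathcal U$. Suppose that each has exactly one fixed point and is 2-dominant, with its own storage and rate. Then their knot groups are isomorphic.

Thus, if one member of such a family is globally asymptotically stable, part 1 applies to all members, however far they are from a Hopf bifurcation.

For $n=3$, the set $\mathcal K\cap\mathcal U$ is an arc in a ball. It is unknotted if and only if $G$ is cyclic [8].

**Theorem 3.** Let $\mathcal U$ be a three-dimensional ball with exactly one fixed point $e$, and let $e$ be hyperbolic. The following are equivalent:

- (a) every solution converges to $e$ or to a closed orbit;
- (b) the flow on $\mathcal A$ has zero topological entropy;
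- (c) the fast manifold of $e$ is unknotted.

## IV. Proofs of Theorems 1, 2 and 3

### A. A foliation of codimension one

For $y\in\mathcal Y$, choose a short arc $\sigma(r)$ through $y=\sigma(0)$ transverse to $\mathcal V\oplus\mathbb Rf$. Choose small closed discs $D_r\subset W(\sigma(r))$ around $\sigma(r)$, varying continuously with $r$. By (3), the points $\psi^\tau(w)$, with $w\in D_r$ and $|\tau|$ small, fill a chart around $y$. We call it a *box*.

Changes of boxes locally have the form $(r,\tau)\mapsto(h(r),\tau+\beta(r))$. Hence the sets $\{r=\text{const}\}$ are the plaques of a continuous codimension-one foliation $\mathcal F$ of $\mathcal Y$. Its *leaves* are the $C^1$ hypersurfaces
$$
L(x)=\bigcup_{t\in\mathbb R}\psi^tW(x).
$$
Points of one leaf have the same $\omega$-limit set. The form $d\tau$ is well defined and closed on leaves. Its integral is continuous along continuous families of leafwise loops.

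A leafwise loop with $\oint d\tau=0$ can be pushed along orbits into one fiber, so it is contractible in its leaf. A loop with integral $T>0$ gives $\psi^TW(x)=W(x)$. By (2), $\psi^T$ then has a unique fixed point in $W(x)$. In that case the leaf contains a unique closed orbit, which attracts its compact subsets and generates its fundamental group. We call such a leaf *periodic*. In particular:

**(P)** An orbit in $\mathcal Y$ that meets one fiber at two different times lies on a periodic leaf.

**Lemma 1.** The fundamental group of every leaf injects into $\pi_1(\mathcal Y)$. No closed transversal of $\mathcal F$ is contractible in $\mathcal Y$.

*Proof.* By Novikov's theorem [5], valid for continuous foliations [6], [7, Chapter VII], the failure of either property produces a vanishing cycle. This is a continuous family of leafwise loops $c_s$, $s\in[0,1]$, such that $c_s$ is contractible in its leaf exactly when $s>0$. Compactness of the manifold is not needed for this part of the theorem.

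For such a family, $\oint_{c_s}d\tau=0$ for $s>0$, hence also for $s=0$. So $c_0$ is contractible in its leaf, a contradiction. ∎

Let $\gamma$ be a closed orbit and let $T$ be twice its period. Take a box at a point of $\gamma$, which may be arbitrarily small, with $\psi^T(D_0)\subset\operatorname{int}D_0$. For small $|r|$ there is $T(r)$ close to $T$ with
$$
\psi^{T(r)}(D_r)\subset\operatorname{int}D_{R(r)} .
$$
The *return map* $R$ is an increasing local homeomorphism fixing $0$. A side of $\gamma$, either $r>0$ or $r<0$, is *repelling* if $|R(r)|>|r|$ for all small $r$ on that side.

**Lemma 2.**

- (a) On a non-repelling side, orbits starting close enough to $\gamma$ stay in any prescribed neighborhood of $\gamma$.
- (b) A forward orbit that stays close enough to $\gamma$ converges to a closed orbit through a disc $D_r$ with $R(r)=r$.
- (c) If $x$ converges to $\gamma$ and is not on the leaf of $\gamma$, then all points near $x$ converge to $\gamma$.

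*Proof.* (a) There are arbitrarily short intervals on that side, with endpoint $0$, that $R$ maps into themselves.

(b) The successive coordinates $R^j(r_0)$ are monotone, so they tend to a fixed point $r$. The $\omega$-limit set is then an invariant subset of $\psi^{[0,T(r)]}(D_r)$, which is a compact subset of a periodic leaf. It is therefore the closed orbit of that leaf.

(c) Here $r_0\ne0$ and $R^j(r_0)\to0$. Nearby orbits meet discs $D_r$ with $r$ between $0$ and $r_0$, and $R^j(r)\to0$ as well. ∎

### B. Proof of Theorem 1

A closed orbit has a tubular neighborhood, which proves necessity.

For sufficiency, let $\omega(x)\subset O$. Pass to the universal cover of the component of $\mathcal Y$ containing $O$, and fix a component $\tilde O$ of the preimage of $O$. Its stabilizer $\Gamma$ in the deck group is cyclic.

Orient the lifted foliation transversely. For lifted leaves, write $a\prec b$ if a positive transversal runs from $a$ to $b$. By Lemma 1 this is a strict partial order. Each deck transformation preserves or reverses it.

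Consequently, the plaques of a lifted box in $\tilde O$ lie on distinct leaves $[r]$. These form an open interval $I$ in the space of leaves. If an orbit staying in $O$ meets the discs $D_{r_j}$, then all the $[r_j]$ lie in one $\Gamma$-orbit.

*The limit set contains a closed orbit.* Take $y$ in a minimal subset of $\omega(x)$, and suppose that $L(y)$ is not periodic. By (P), the orbit of $y$ returns to a box at $y$ with distinct nonzero coordinates $r_j\to0$. Write $[r_j]=g_j[0]$ with $g_j\in\Gamma$.

Some order-preserving $h\in\Gamma$ sends $[0]$ into $I\setminus\{[0]\}$. Indeed, take one of the $g_j$ if possible, and otherwise take $g_1g_j$ with $j$ large. Choose an open interval $J\ni[0]$ such that $hJ\subset I$ is disjoint from $J$, say $J\prec hJ$. Then $J\prec h^kJ$ for all $k\ge1$, so each $\langle h\rangle$-orbit meets $J$ at most once.

But $\langle h\rangle$ has finite index in $\Gamma$, and $\Gamma[0]\cap J$ is infinite. This is a contradiction. So $L(y)$ is periodic, and its closed orbit $\gamma$ lies in $\omega(x)$.

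*The limit set is a closed orbit.* If $L(x)$ is periodic, we are done. Otherwise the orbit of $x$ meets a box on $\gamma$ at distinct coordinates $r_j\to0$. After passing to a subsequence and choosing the sign of $r$, they are positive. If this side is non-repelling, Lemma 2(a,b) finishes the proof.

Suppose that it is repelling. The loop $\gamma$, traversed twice, gives $c\in\Gamma$ with $c[r]=[R(r)]$ for small $r$. By Lemma 1, $c\ne1$, so $\langle c\rangle$ has finite index in $\Gamma$. Hence there are arbitrarily large $i<j$ with $r_j<r_i$ and $[r_i]=c^k[r_j]$ for some integer $k$.

The map $R^{-1}$ sends a small interval $(0,\delta)$ into itself and moves its points toward $0$. If $k\le0$, we would get $r_i=R^k(r_j)\le r_j$. So $k>0$ and $r_j=R^{-k}(r_i)$. The orbit therefore returns to $D_{r_i}$ after visiting $D_{r_j}$. By (P), $L(x)$ is periodic, a contradiction. ∎

### C. Proof of Theorem 2

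By (2), $e$ is a globally attracting sink within $\mathcal K=W(e)$. A small sphere around $e$ in $\mathcal K$, transverse to $f$, meets every other orbit of $\mathcal K$ once. By (3), these orbits are not in $\mathcal A$, so they cross $\partial\mathcal U$ transversely in backward time. Thus $\mathcal K\cap\mathcal U$ is a properly embedded disc.

*Part 3.* The fixed point varies continuously with $k$, by uniqueness. Its local strong stable manifold varies continuously in $C^1$ [4], and so does the flow over bounded times. The discs for nearby $k$ are therefore $C^1$-close, hence ambient isotopic.

*Part 1.* The first assertion is Theorem 1 with $O=\mathcal Y$. Let $e$ be hyperbolic. By the Poincaré–Hopf theorem, it has an even number of unstable eigenvalues, hence $0$ or $2$. So either $e$ is a sink, or its stable manifold is $\mathcal K$. In both cases, whatever $G$ is,
$$
e\in\omega(x)\ \Longrightarrow\ \omega(x)=\{e\}. \tag{4}
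$$
For a sink this is clear. In the other case, a larger limit set would contain a point of $\mathcal K\setminus\{e\}$, obtained as a limit of entry points into a small neighborhood of $e$. This contradicts (3). The remaining assertions follow.

*Part 2.* If $e$ is globally asymptotically stable, every loop in $\mathcal U\setminus\mathcal K$ flows into a small ball around $e$ with a flat disc removed. A base point close to $e$ stays in that set. Its fundamental group $\mathbb Z$ therefore maps onto $G$.

In the constant case, let $q(x)=(x-e)^TP(x-e)$. Integrating (1) along segments gives
$$
\tfrac d{dt}\big(e^{2\lambda t}q(\psi^tx)\big)\le-\varepsilon e^{2\lambda t}|\psi^tx-e|^2 .
$$
On $\mathcal K$, the differentiated quantity decreases to $0$, so $q\ge0$. Conversely, if $q\ge0$ along a forward orbit, then $e^{\lambda t}|\psi^tx-e|$ is square integrable, so $x\in\mathcal K$.

Hence the forward invariant set $\{x\in\mathcal U:q(x)<0\}$ misses $\mathcal K$ and absorbs every loop of $\mathcal U\setminus\mathcal K$. It has the homotopy type of a circle, so $G$ is cyclic. ∎

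### D. Proof of Theorem 3

Theorem 2 gives (c)⇒(a). Under (a), every ergodic measure is carried by $e$ or by a closed orbit, and the variational principle gives (b). We now assume (b) and prove that $G$ is cyclic.

Here $\mathcal X\cong\mathbb R^3$. The linking number with $\mathcal K$ is an isomorphism $\ell:H_1(\mathcal Y)\to\mathbb Z$. A *meridian* is a loop freely homotopic to a small circle around $\mathcal K$. The line bundle $\mathcal V$ is spanned by a continuous vector field $v$. So $\mathcal F$ is transversely oriented, and periodic leaves are annuli.

Let $B$ be the set of points of $\mathcal Y$ that converge to $e$. It is open, possibly empty, and *saturated*, meaning a union of leaves. Fix an open neighborhood $O_e$ of $e$ such that every forward orbit staying in it converges to $e$.

We use three elementary facts about transversely oriented foliations [7].

- A closed leaf meets each compact transversal in finitely many points.
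- A leaf that meets a transversal arc twice meets a closed transversal. This applies to every non-closed leaf.
- A closed transversal cannot meet a separating closed leaf, since all its crossings have the same sign.

**Step 1: a parity obstruction.** *Let $N\subset\mathcal Y$ be open, connected and saturated, with $\ell$ injective on $H_1(N)$. Then every periodic leaf $L\subset N$ that is closed in $N$ separates $N$.*

Let $\gamma$ be the closed orbit of $L$, and let $\gamma^\pm$ be its push-offs to the two sides of $L$. Both are homotopic, in the complement of $\gamma$, to the push-off along $v$. Let $s$ be their common linking number with $\gamma$. We claim that
$$
\ell(\gamma)+s\ \text{ is odd}. \tag{5}
$$

Trivialize $T\mathcal X/\mathcal V$. By (3), $f$ defines a map $\mathcal Y\to\mathbb R^2\setminus\{0\}$. It has degree $\pm1$ on a small meridian near $e$, since $\partial f(e)$ is invertible. So it has degree $\pm\ell(\gamma)$ on $\gamma$. The loop of frames $(v,f,v\times f)$ along $\gamma$ therefore has class $\ell(\gamma)$ in $\pi_1(GL_3^+)=\mathbb Z/2$.

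For any embedded framed circle, this class is $s+1$ modulo $2$. Indeed, both quantities are unchanged by isotopies and crossing changes, both flip when a twist is added, and they agree for a round circle. This proves (5).

Suppose that $N\setminus L$ is connected. Intersection with $L$ is then a nonzero homomorphism on $H_1(N)\subset\mathbb Z$, so it is injective. Hence $H_1(N\setminus L)\to H_1(N)$ is zero. In particular $\ell(\gamma)=0$.

By Mayer–Vietoris, the kernel of this map is generated by $\gamma^+-\gamma^-$. So $\gamma^+$ is a multiple of $\gamma^+-\gamma^-$ in $H_1(N\setminus L)$. Taking linking numbers with $\gamma$ gives $s=0$, contradicting (5).

**Step 2: walls.** A *wall* is a leaf outside $B$ that is closed in $\mathcal Y$. Let $\Sigma$ be the union of the walls.

*Each wall $L$ is periodic and separates $\mathcal Y$, and $\Sigma$ is closed in $\mathcal Y$.* By (4), an orbit in $L$ returns infinitely often to some box, which $L$ meets in finitely many plaques. So $L$ is periodic by (P), and it separates by Step 1. Thus $\mathcal Y\setminus\Sigma$ consists of $B$ and the leaves that meet closed transversals. This set is open.

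*If $\gamma$ is the closed orbit of $L$, then $L\cap\mathcal A=\gamma$.* The backward orbit of a point of $(L\cap\mathcal A)\setminus\gamma$ leaves every compact subset of $L$. It therefore converges to $\mathcal K\cap\mathcal A=\{e\}$. Then $e$ is unstable, and the orbit crosses a small circle transverse to $f$ in the unstable manifold of $e$. That circle is a closed transversal of $\mathcal F$, a contradiction.

*The orbit $\gamma$ is a meridian.* The orbits in one component of $L\setminus\gamma$ form a circle, and each crosses $\partial\mathcal U$ once. They trace a simple closed curve, homotopic to $\gamma$, on the twice-punctured sphere $\partial\mathcal U\setminus\mathcal K$. By Lemma 1 this curve is not contractible, so it is a meridian.

*If $r$ is a small fixed point of the return map of $\gamma$, then $D_r$ lies on a wall.* Let $E_r$ be the closure of $D_r\setminus\psi^{T(r)}(D_r)$. It meets every non-closed orbit of the leaf of $D_r$. Since $E_0$ misses $\mathcal A$, so does $E_r$, and it leaves $\mathcal U$ in bounded backward time. The leaf therefore meets $\mathcal U$ in a compact set, and so it is closed.

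**Step 3: the regions between walls.** *Each component $N$ of $\mathcal Y\setminus\Sigma$ is bounded in $\mathcal Y$ by finitely many walls $L_1,\dots,L_m$, and $\ell$ is injective on $H_1(N)$.*

A wall separates $\mathcal Y$ and meets a box in at most one plaque. So the plaques of a box that lie in $N$ form an interval, and the boundary walls of $N$ form a locally finite family. Their closed orbits $\gamma_i$ all meet the compact set $\mathcal A\setminus O_e\subset\mathcal Y$. Hence the family is finite.

The manifold $\mathcal Y$ is obtained from the closure of $N$ by attaching disjoint pieces $\mathcal Y_i$ along the $L_i$. Each map $H_1(L_i)\to H_1(\mathcal Y_i)$ is injective, since $\ell(\gamma_i)=\pm1$. By Mayer–Vietoris, $H_1(N)\to H_1(\mathcal Y)$ is injective.

**Step 4: zero entropy.** *All points of $N$ have the same $\omega$-limit set, which is $\{e\}$ or the closed orbit of a wall.*

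Let $Z$ be the set of points of $N$ whose limit set is of neither kind. By Lemma 2(c) and the openness of $B$, the set $N\setminus Z$ is open and the limit set is locally constant on it. It suffices to prove that $Z$ is empty. Suppose that it is not. It is saturated and closed in $N$.

*A compact transversal.* Choose open neighborhoods $O_i$ of the $\gamma_i$, disjoint from each other and from $O_e$, shrinking $O_e$ if necessary. By Lemma 2(b) and Step 2, we can arrange that a forward orbit staying in $O_i$ converges to the closed orbit of a wall. With closure taken in $\mathcal X$, the set
$$
C=(\overline Z\cap\mathcal A)\setminus(O_e\cup O_1\cup\dots\cup O_m)
$$
is a compact subset of $Z$, by (3) and Step 2. For $x\in Z$, the connected set $\omega(x)$ must meet $C$. Covering $C$ by boxes, we find a finite union $\mathcal T\subset N$ of short compact transversal arcs whose interiors meet every leaf of $Z$.

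*Subexponential growth.* Fix $x_0\in Z$. For $z\in L(x_0)$, let $d(z)$ be the least number of moves leading from $x_0$ to $z$. A move is either a flow for a time in $[-1,1]$, or a path in a fiber of $\|\cdot\|$-length at most $1$. We claim that
$$
a(k):=\#\{z\in\mathcal T\cap L(x_0):d(z)\le k\}=e^{o(k)} . \tag{6}
$$

For such a point $z$, let $\tau(z)\in[-k,k]$ be the total flow time in a chain of at most $k$ moves. By (2), the point $\psi^{2k-\tau(z)}z$ lies in the fiber of $\psi^{2k}x_0$, at fiber distance at most $ke^{-\kappa k}$ from it.

Let $M$ be a compact forward invariant neighborhood of $\mathcal T$. Fix a small $\rho>0$ such that two points of one arc of $\mathcal T$ coincide whenever they are joined by a flow time and a fiber path, both of size at most $\rho$. Choose $\delta\in(0,\rho)$ such that points of $M$ at fiber distance exactly $\rho$ are more than $(1+\max_M|f|)\delta$ apart.

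Suppose that two counted points $z,z'$ lie on the same arc, that $0\le\tau(z)-\tau(z')\le\delta$, and that their orbits stay $\delta$-close during $[0,3k]$. The point $z''=\psi^{\tau(z)-\tau(z')}z'$ lies in $W(z)$. The fiber distance between $\psi^tz$ and $\psi^tz''$ is continuous in $t$ and never equals $\rho$ on $[0,3k]$. For large $k$, it is below $\rho$ at $t=2k-\tau(z)$. So it is below $\rho$ at $t=0$, and $z=z'$.

Hence $a(k)$ is at most $O(k)$ times the number of sets needed to cover $M$, when the orbits from each set must stay $\delta$-close during $[0,3k]$. The entropy on $M$ is at most that on $\mathcal A$, which is zero. This proves (6).

*An invariant measure.* We apply Plante's averaging argument [9]. By (6), there are $k_j\to\infty$ with $a(k_j+j)/a(k_j-j)\to1$. On each transversal in $N$, put mass $1/a(k_j)$ at each point of $L(x_0)$ with $d\le k_j$.

A holonomy map on a compact arc changes $d$ by a bounded amount. The intersection of $Z$ with a compact transversal in $N$ is covered by finitely many arcs that holonomy maps into $\mathcal T$. So these measures are locally bounded, and their failure to be holonomy invariant tends to zero. They have mass $1$ on $\mathcal T$. A subsequence therefore converges to a nonzero, locally finite, holonomy-invariant transverse measure $\mu$ on $N$, supported in $Z$.

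*A closed leaf.* If $\mu$ has an atom, the leaf of that atom meets compact transversals in finite sets, so it is closed in $N$.

Otherwise, integrating $\mu$ along loops defines a homomorphism $H_1(N)\to\mathbb R$ [9]. Its image is cyclic by Step 3. Every point of $N$ is interior to a transversal arc $J$ whose measure is smaller than every positive element of the image.

If a leaf meets $J$ at $z_1<z_2<z_3$, closing the subarc $[z_1,z_3]$ within the leaf shows that its measure lies in the image. So that measure is zero, and $z_2\notin\operatorname{supp}\mu$. Leaves in the support thus meet each such $J$ at most twice, and they are closed in $N$.

In either case, some leaf $L\subset Z$ is closed in $N$. Its orbits return infinitely often to a box at a point of $C$, so $L$ is periodic by (P). By Steps 1 and 3, it separates $N$.

But $L$ is not a wall and is not in $B$, so it meets a closed transversal. That transversal avoids $\Sigma$, and hence lies in $N$. This is a contradiction, so $Z$ is empty.

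**Step 5: the meridian is central.** By Steps 2 and 4, every $x\in\mathcal Y$ converges to $e$ or to a closed orbit that is a meridian. To each such limit associate a neighborhood $O$: a thin tube around the closed orbit, or a small ball around $e$ with $\mathcal K$ removed.

Let $\tilde x$ be a lift of $x$ to the universal cover of $\mathcal Y$. Its orbit eventually stays in one component of the preimage of $O$, which we call its *final component*. The stabilizer of that component is generated by a unique element $c(\tilde x)\in G$ with $\ell=1$. This element is a meridian and does not depend on the size of $O$. It satisfies
$$
c(g\tilde x)=g\,c(\tilde x)\,g^{-1},\qquad g\in G. \tag{7}
$$

We show that $c$ is locally constant. Off the preimage of $\Sigma$, the final component is locally constant, by Lemma 2(a,c) or by the stability of the sink. If $x$ lies on a wall, flow it close to the closed orbit $\gamma$ of that wall, and consider each side.

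On a non-repelling side, nearby lifted orbits stay in the same lifted tube. Their values of $c$ lie in its stabilizer and have $\ell=1$, so they equal $c(\tilde x)$.

On a repelling side, a thin open half-tube around $\gamma$ misses $\Sigma$, since its leaves meet a box at both $r$ and $R(r)$. The lift of this half-tube adjacent to $\tilde x$ is connected, so its points share one final component. The lift is invariant under $c(\tilde x)$, which therefore stabilizes that component. Since $\ell(c(\tilde x))=1$, the value of $c$ on this side is again $c(\tilde x)$.

So $c$ is constant, and by (7) it is central. A knot group is generated by the conjugates of a meridian [8]. Hence $G=\langle c\rangle$. ∎

## V. Connections with the literature

### A. Constant cones and invariant surfaces

The Poincaré–Bendixson theorems of Smith [10], Sanchez [11], Forni and Sepulchre [1] and Anikushin [12] compare pairs of solutions through a fixed quadratic form or cone. Bonatti and Crovisier [13] allow a general partially hyperbolic splitting. They obtain a locally invariant center manifold exactly when each strong fiber meets the invariant set at most once. Theorem 1 assumes no such condition.

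The relation between state-dependent indefinite forms and invariant splittings is classical [2], [14], [15]. Section II contains nothing new in that respect.

### B. Foliations and hyperbolic flows

The use of the weak stable foliation and of non-contractible transversals comes from the theory of codimension-one Anosov flows [16], [17].

The closest earlier work known to us is by Morales [18]. He studies partially hyperbolic flows in a 3-ball whose center bundle expands area. Assuming that the strong stable manifolds of the fixed points are unknotted, he finds a fixed point of prescribed index. The idea of looking at this knotting is his. Here no expansion is assumed, all limit sets are described, and Theorem 3 supplies a converse.

The construction of the measure in Step 4 is Plante's [9]. The principle that zero entropy of a foliation yields a transverse measure is due to Ghys, Langevin and Walczak [20].

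### C. Knots and dynamics

Without dominance, a trapping solid torus need not contain a fixed point or a closed orbit, by Kuperberg's construction [21]. Morgan [22] and Franks [23] relate knot types to the complexity of flows whose recurrent sets are hyperbolic. Theorem 3 assumes hyperbolicity only at the fixed point, and every nontrivial knot forces chaos.

The example below uses the gluing of Franks and Williams [24], [26]. Morales [19] constructed singular-hyperbolic attracting sets without Lorenz-like fixed points. The additional feature of Theorem 4 is that (1) holds on all of $\mathbb R^3$, with a linear system and a constant storage at infinity.

## VI. Construction of storages and a chaotic example

### A. From a dichotomy to a storage

**Proposition 1.** Let $f$ be smooth on $\mathbb R^3$ and linear outside a compact set, and let $\lambda>0$ be constant. Extend the flow to $\mathbb R^3\cup\{\infty\}$ by fixing $\infty$, and extend $\partial f$ by its constant value.

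Suppose that, at every point, the vectors $v$ with $\Phi^tv$ bounded for $t\ge0$ form a line, the *fast line*. Suppose also that its nonzero vectors are unbounded for $t\le0$. Then (1) holds on $\mathbb R^3$ for a smooth $P$ that has two negative eigenvalues and one positive eigenvalue, and is constant outside a compact set.

*Proof.* A linear skew-product flow over a compact base, with no nonzero bounded orbit and with stable spaces of constant dimension, has an exponential dichotomy [27]. So there is $T$ with $|\Phi^Tw|^2+|\Phi^{-T}w|^2\ge3|w|^2$ for all $w$. Following Lewowicz [14], set
$$
V(x,v)=\int_0^T\big(|\Phi^tv|^2-|\Phi^{t+T}v|^2\big)\,dt .
$$
This form is smooth, and it is independent of $x$ for large $|x|$. Its derivative along $\Phi^t$ is
$$
2|\Phi^Tv|^2-|v|^2-|\Phi^{2T}v|^2\le-|\Phi^Tv|^2\le-\varepsilon|v|^2
$$
for some $\varepsilon>0$, which is (1). Since $V$ strictly decreases along $\Phi^t$, it is positive on the stable line and negative on the unstable plane. ∎

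### B. Example

**Theorem 4.** There is a smooth vector field on $\mathbb R^3$ with the following properties.

- It is linear outside a compact set and points inward on all large spheres.
- Its only fixed point is hyperbolic and unstable.
- It is 2-dominant on all of $\mathbb R^3$, with a constant rate $\lambda>0$ and a smooth storage that is constant outside a compact set.
- It has a hyperbolic strange attractor.

*Proof.* We glue three blocks along tori of one type. Consider the repelling closed orbit $u=s=0$ of
$$
\dot u=\nu u,\qquad \dot s=\mu s,\qquad\dot\theta=1,\qquad\theta\in\mathbb R/\mathbb Z,\quad\nu,\mu>0. \tag{8}
$$
On a torus $u+is=\rho e^{i\varphi}$, the invariant planes spanned by the vector field and $\partial_s$ trace the kernel of
$$
\alpha_\nu=\sin\varphi\,d\varphi+\nu\cos\varphi\,d\theta .
$$
For the quarter turn $q(\varphi,\theta)=(\varphi+\pi/2,\theta)$ and any $\nu,\nu'>0$,
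$$
\alpha_\nu\wedge q^*\alpha_{\nu'}=-(\nu\cos^2\varphi+\nu'\sin^2\varphi)\,d\varphi\wedge d\theta\ne0 . \tag{9}
$$

*Block 1.* Take the derived-from-Anosov map of the toral automorphism $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, as in [24]. The origin is a linear source, and every other orbit tends to a hyperbolic strange attractor. The map preserves the linear stable foliation, which is tangent to the stable direction of the attractor. It expands transversely to this foliation by $e^\nu=(3+\sqrt5)/2$.

Its suspension has the form (8) near the source. The suspended foliation $\mathcal G$ is spanned there by the vector field and $\partial_s$. Remove a thin tube around the source. The remaining manifold $M_1$ is the exterior of the figure-eight knot, and the $\theta$-circles on its boundary are meridians [25]. The flow enters through $\partial M_1$.

*Block 2.* In a second copy of the suspension, replace $\dot s=\mu s$ near the source by $\dot s=b(u,s)$, with a compactly supported change. Arrange that $b(0,\cdot)$ has exactly the zeros $0,\pm s_0$, that $b=-s$ near $(0,0)$, and that $b=\mu(s\mp s_0)$ near $(0,\pm s_0)$. The source becomes two sources and a saddle orbit. The foliation $\mathcal G$ and its transverse rate $\nu$ are unchanged.

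Remove thin tubes around the two sources and reverse time. The resulting manifold $M_2$ is a figure-eight exterior joined to the product of a pair of pants with the $\theta$-circle. The flow leaves through two tori $T_1,T_2$. An orbit that never leaves either lies in the strange repeller or tends to the saddle orbit. In backward time, vectors transverse to $\mathcal G$ grow at least like $e^{\nu|t|}$.

*Block 3.* In cylindrical coordinates $(\varrho,\theta,z)$ on $\mathbb R^3$, take $\eta>0$ and
$$
\dot\theta=1,\qquad\dot\varrho=\eta\big(\chi(z)g(\varrho)-(1-\chi(z))\varrho\big),\qquad\dot z=h(\varrho,z).
$$
The smooth functions are chosen as follows.

- $\chi=1$ for $|z|\le1$, and $\chi=0$ for $|z|\ge2$.
- $g$ vanishes exactly at $0,1,2,3$, with $g'(1)=g'(3)=-1$. It equals $\varrho$ near $0$, $\varrho-2$ near $2$, and $-\varrho$ for large $\varrho$.
- $h=-z$ outside a small disc around $(2,0)$, and $h=z$ near $(2,0)$. The only other zeros of $h(2,\cdot)$ are $\pm z_0$, where $\partial_zh=-1$.

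This field is linear outside a compact set. Its only fixed point is the origin, with eigenvalues $\eta\pm2\pi i$ and $-1$. Near the closed orbit $(\varrho,z)=(2,0)$, it has the form (8) with $u=\varrho-2$ and $s=z$. Remove a thin tube there to obtain $M_3$, with entrance torus $T_3$.

*Gluing.* Glue $T_1$ to $\partial M_1$ and $T_2$ to $T_3$ by quarter turns. Flow collars give a smooth manifold with a smooth vector field.

We check that this manifold is $\mathbb R^3$. The space $M_3\cup\{\infty\}$ is a solid torus in which the $\theta$-circles of $T_3$ bound discs. In the pair of pants, take an arc with both ends on the boundary circle of $T_2$ that separates the other two boundary circles. Its product with the $\theta$-circle, capped by two such discs, is a sphere.

Each side of this sphere is a knot exterior with a 2-handle attached along a meridian, hence a ball. The compactified manifold is therefore $S^3$. Removing $\infty$ gives $\mathbb R^3$, and by the disc theorem we can keep the original coordinates near infinity.

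*Dominance.* Choose $\lambda>0$ smaller than $1$, than $\nu$, and than the contraction rate of the attractor in $M_1$. Choose $\eta<\lambda$.

Every forward orbit tends to that attractor, to the repeller, to the origin, or to one of five closed orbits. On each of these sets, and at $\infty$, $\Phi^t$ has a dichotomy with a one-dimensional stable space. So the fast line exists at every point. We check that it is unbounded in backward time. This is clear at $\infty$ and on the attractor of $M_1$.

In $M_3$, the slab $|z|\le1$ absorbs all orbits. The vertical direction is invariant there and has limiting rate $-1$, so it is the fast line. Along the orbit in $M_3$, its $z$-component satisfies $\dot{\delta z}=\partial_zh\,\delta z$. If the backward orbit stays in $M_3$, then $\partial_zh\to-1$ along it. Since $\lambda<1$, the fast line is unbounded.

All remaining backward orbits eventually stay in $M_2$. Since $\lambda<\nu$, it suffices to show that the fast line is transverse to the foliation $\mathcal G$ of $M_2$.

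If the forward orbit also stays in $M_2$, vectors tangent to $\mathcal G$ have nonnegative forward exponents, so they are not fast. Otherwise the orbit crosses a gluing torus. There the fast line lies in the invariant plane of $M_1$ or $M_3$, and it differs from $\mathbb Rf$ because $\lambda>0$. By (9), this plane meets the plane of $M_2$ only in $\mathbb Rf$. So the fast line is transverse to $\mathcal G$.

Proposition 1 now provides the storage. ∎

By Theorem 3, the fast manifold of this example is knotted. Both the strange attractor and inequality (1) persist under $C^1$-small perturbations.

Adding equations $\dot w=-w$, with storage $P\oplus I$, gives chaotic 2-dominant systems in every dimension $n\ge3$. Their Jacobians, storages and inverse storages are bounded. Uniform bounds therefore cannot replace the topological hypothesis of Theorem 2.

## VII. Interconnections

The knot group need not be computed when a feedback loop can be closed gradually. Consider two systems
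$$
\dot x_i=f_i(x_i)+B_iu_i,\qquad y_i=C_ix_i,\qquad i=1,2,
$$
of total dimension $n\ge3$. Let $V_i=\delta x_i^TP_i(x_i)\delta x_i$ be nondegenerate $C^1$ storages with $p_i$ negative eigenvalues, where $p_1+p_2=2$. Suppose that, for a common rate $\lambda\ge0$, some $\varepsilon>0$ and quadratic supplies $s_i$,
$$
\dot V_i+2\lambda V_i+\varepsilon|\delta x_i|^2\le s_i(\delta y_i,\delta u_i)
$$
for all states and inputs that occur below.

**Corollary 2.** Let $u=H_ky$, $k\in[0,1]$, be a continuous family of interconnections such that $s_1+s_2\le0$ whenever $\delta u=H_k\delta y$. Suppose that the closed loops point strictly into a common ball, and that each has exactly one fixed point there. Suppose that for $k=0$ this point is globally asymptotically stable in the ball.

Then, for every $k$, each $\omega$-limit set in the ball that avoids the fixed point is a closed orbit. If the fixed point is hyperbolic and unstable, all solutions in the ball, outside a disc of codimension two, converge to closed orbits.

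*Proof.* As in [1], adding the two inequalities gives (1) for $P_1\oplus P_2$. Apply parts 2, 3 and 1 of Theorem 2. ∎

For passivity supplies, the sign condition holds with $u_1=-ky_2$ and $u_2=ky_1$. For gain supplies with $\gamma_1\gamma_2\le1$, it holds with $u_1=-ky_2$ and $u_2=y_1$, after the second inequality is multiplied by $\gamma_1^2$.

## VIII. Conclusion

A state-dependent storage with two negative eigenvalues does not exclude chaos by itself. It does so on a solid torus without fixed points, and on a ball with one fixed point and cyclic knot group. On a three-dimensional ball whose only fixed point is hyperbolic, knotting of the fast manifold is necessary and sufficient for positive entropy.

The proof of that equivalence uses self-linking numbers, and we make no claim of a converse for $n\ge4$. With several fixed points, Theorem 1 still characterizes the closed orbits among limit sets, but we have no global criterion comparable to Theorem 3.
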